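\documentclass[letterpaper,12pt,reqno]{amsart}

\usepackage{amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\cali{\mathcal{I}}
\def\calj{\mathcal{J}}
\def\calf{\mathcal{F}}
\def\calm{\mathcal{M}}
\def\calr{\mathcal{R}}
\def\calv{\mathcal{V}}
\def\calt{\mathcal{T}}
\def\call{\mathcal{L}}
\def\cur{\mathrm{cur}}
\def\last{\mathrm{last}}
\def\h{\widehat}

\begin{document}

\title[Minimal Interference with Horizontal Reservations]{Minimal Interference with Horizontal Reservations:\\ Sharp Guarantees for the EWS-last Policy in India}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
India's reservation for Economically Weaker Sections (EWS) excludes the members of its caste-based categories. S\"onmez and \"Unver show that, if the exclusion is lifted, processing EWS last displaces only those current recipients whom every legally admissible rule must displace. Their theorem concerns one institution without horizontal reservations. We extend it to arbitrary horizontal reservations, with each recipient counted toward at most one of them. Of the individuals displaced by EWS-last, an admissible outcome can spare at most $\pi$, the size of the smaller part in the most even split of the EWS positions that keeps positions of the same kind together. The bound is attained for every composition of the EWS positions, and the case $\pi=0$ contains the original theorem. If the current system fills its EWS positions, EWS-last also displaces at most twice the minimum possible number. Whenever $\pi>0$, no substitutable admissible rule has a better worst-case factor. With several institutions, and EWS positions again filled, EWS-last deferred acceptance displaces at most twice as many recipients as any admissible assignment removes from the EWS category. This factor is also tight.
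\end{abstract}

\maketitle

\hfill\textit{I would make the reparation as nearly as possible}

\hfill\textit{in the style of the building.}\vspace{0.5em}

\hfill\textit{-- Edmund Burke (1790)}

\section{Introduction}\label{sec:intro}

Public positions in India are allocated under two layers of affirmative action. \textit{Vertical reservations (VR)} set positions aside for Scheduled Castes (SC), Scheduled Tribes, Other Backward Classes and, since 2019, Economically Weaker Sections (EWS). \textit{Horizontal reservations (HR)} provide minimum guarantees inside each vertical category for groups such as women and persons with disabilities. The Supreme Court laid down the principles for implementing the two layers in \textit{Indra Sawhney (1992)} and \textit{Saurav Yadav (2020)}.

A poor member of a caste-based category is not eligible for EWS. The Court upheld this exclusion by three votes to two in \textit{Janhit Abhiyan (2022)}. If it were lifted, some applicants would belong to two protected categories, and the Court's mandates would permit many outcomes. We call these outcomes \textit{admissible}.

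\citet{SU24} identify the admissible outcome that interferes least with the current system. Their \textit{EWS-last} rule fills the open positions, then the caste-based positions, and then the EWS positions. Say that a reform \textit{displaces} an individual if she has a position under the current system and has none after the reform. Their Theorem 1 states that anyone displaced by EWS-last is displaced by every admissible outcome.

\subsection{Does Minimal Interference Survive Horizontal Reservations?}

That theorem is proved for one institution without HR protections. Most applications in the field have such protections, and several states guarantee 30 to 35 percent of their positions to women \citep{SY22a}. S\"onmez and \"Unver remark that their main messages carry over to richer environments. The inclusion in their theorem, however, does not.

\begin{example}\label{ex:intro}
There is one SC position, and there are two EWS positions, one of which is HR-protected for women. All five applicants are poor. In decreasing order of merit they are an SC woman $x$, an SC man $y$, a forward-class man $f$, an SC woman $z$, and a forward-class woman $g$.
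\begin{center}
\begin{tabular}{lccc}
 & SC & EWS & Displaced\\ \hline
Current system & $x$ & $f,g$ & \\
EWS-last & $x$ & $y,z$ & $f,g$\\
Alternative & $y$ & $x,f$ & $g$
\end{tabular}
\end{center}
The alternative selects the three highest scorers and honors the guarantee for women, so it is admissible. It spares $f$, and displaces half as many individuals as EWS-last.
\end{example}

The case for EWS-last therefore needs a different theorem in the setting where the rule would usually be applied.

\subsection{Sharp Guarantees for EWS-last}

We allow any number of HR-protected groups, which may overlap, under the convention that each recipient counts toward at most one guarantee. Divide the EWS positions into \textit{blocks}: one for each protected group, and one for the positions without HR protection. Distribute the blocks between two piles as evenly as possible, and let $\pi$ be the number of positions in the smaller pile.

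Our main result is that no admissible outcome spares more than $\pi$ of the individuals displaced by EWS-last (Theorem \ref{thm:main}). If EWS has no HR protections, then $\pi=0$, and we obtain the theorem of S\"onmez and \"Unver with arbitrary HR protections in all other categories. For every list of block sizes, the bound $\pi$ is attained. Whenever $\pi>0$, there are problems in which no admissible outcome at all has the inclusion property of the original theorem (Theorem \ref{thm:sharp}).

Theorem \ref{thm:main} also yields two guarantees that do not depend on the block sizes. First, EWS-last exactly minimizes the number of current recipients who are either displaced or moved to another category. Second, if the current system fills its EWS positions, EWS-last displaces at most twice the minimum possible number.

\subsection{Can Another Rule Do Better?}

A rule is \textit{substitutable} if the withdrawal of some applicants never costs another applicant her position. EWS-last has this property. We show that, whenever $\pi>0$, no substitutable admissible rule has a worst-case factor below two (Theorem \ref{thm:subs}). Without substitutability, the minimum can be computed in polynomial time for fixed numbers of categories and protected groups. When these numbers are unrestricted, a polynomial-time rule with a factor below two would approximate minimum vertex cover within the same factor (Theorem \ref{thm:comp}).

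We finally consider several institutions that admit through deferred acceptance. Here the original inclusion fails even without HR protections. Still, if the current system fills its EWS positions, EWS-last displaces at most twice as many individuals as any admissible assignment removes from the EWS category. This bound is attained (Theorem \ref{thm:multi}).

\subsection{Organization of the Rest of the Paper}

Section \ref{sec:model} sets up the model. Section \ref{sec:main} states the results and closes with the related literature. Section \ref{sec:critical} examines their bearing on the argument for minimal interference, and Section \ref{sec:epilogue} concludes. All proofs are in the Appendices.

\section{Model and Preliminary Analysis}\label{sec:model}

We combine the overlapping vertical categories of \citet{SU24} with the horizontal reservations of \citet{SY22a}. There is a finite set $\cali$ of individuals with distinct merit scores $\sigma_i$. Each needs one position. Until Section \ref{sec:multi} there is a single institution. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$.

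\subsection{Vertical and Horizontal Reservations}

The set of \textbf{vertical categories} is $\calv=\{o,e\}\cup\calr^0$, where $o$ is the open category, $e$ is EWS, and $\calr^0$ is the set of caste-based categories. Category $v$ has $q^v$ positions. Each individual belongs to at most one caste-based category. Let $\calm$ be the set of those who belong to one, and let $\calf=\cali\setminus\calm$ be the \textbf{forward} classes. Let $\calj\subseteq\cali$ be the set of individuals who meet the financial criterion for EWS.

Everyone is eligible for $o$, and the individuals eligible for $c\in\calr^0$ are its members. Current legislation restricts EWS to $\calj\cap\calf$. The reform extends it to $\calj$. Unless stated otherwise, eligibility means eligibility after the reform.

There is a finite set $\calt$ of \textbf{traits}, and individual $i$ has the traits $\tau_i\subseteq\calt$. In category $v$, there are $q^v_t$ positions that are HR-protected for trait $t$. The other $q^v_0=q^v-\sum_{t\in\calt}q^v_t\geq0$ positions carry no HR protection. Let $n^v(S)$ be the largest number of HR-protected positions of $v$ that can be matched to distinct members of $S$ who have the corresponding traits. The function $n^v$ is the rank function of a matroid \citep{EF65}.

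\subsection{Solution Concepts and Primary Axioms}

A \textbf{problem} consists of the data above and a set of applicants $I\subseteq\cali$. An \textbf{outcome} $S=(S^v)_{v\in\calv}$ is a list of disjoint subsets of $I$, where $S^v$ consists of at most $q^v$ individuals eligible for $v$. The set of selected individuals is $\h S=\bigcup_v S^v$. A \textbf{choice rule} $C$ specifies an outcome $C(I)$ for every $I\subseteq\cali$, and its \textbf{aggregate choice rule} is $I\mapsto\h C(I)$.

\begin{definition}\label{def:claim}
An individual $u\notin K$ has a \textbf{claim} against the set $K$ at category $v$ if she is eligible for $v$ and at least one of the following holds:
\begin{enumerate}
\item[(a)] $|K|<q^v$;
\item[(b)] $n^v(K+u)>n^v(K)$;
\item[(c)] some $i\in K$ satisfies $\sigma_i<\sigma_u$ and $n^v(K-i+u)\geq n^v(K)$.
\end{enumerate}
\end{definition}

\begin{definition}
An outcome $S$ is \textbf{admissible} if
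\begin{enumerate}
\item for every $v\in\calv$, no member of $I\setminus\h S$ has a claim against $S^v$ at $v$, and
\item no member of $\h S\setminus S^o$ has a claim against $S^o$ at $o$.
\end{enumerate}
A choice rule is admissible if all its outcomes are.
\end{definition}

These are the four axioms with which \citet{SY22a} formulate the Court's mandates. Applied to claims (a), (b) and (c), the first condition is \textit{non-wastefulness}, \textit{maximal accommodation of HR protections} and \textit{no justified envy}, respectively. The second is \textit{compliance with VR protections}. Without HR protections they reduce to the three axioms of \citet{SU24}.

Admissibility also removes the anomaly that motivates the reform. Suppose that $i\in\calj\cap\calf$ is selected, and that an applicant $j\in\calj\cap\calm$ has a higher score and all the traits of $i$. Then $j$ is selected, since otherwise she would have a claim of type (c).

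\subsection{Sequential Choice Rules}

The building block is the following rule of \citet{SY22a}.

\begin{quote}
\textbf{Meritorious Horizontal Choice Rule} $H^v$. Given $Z\subseteq\cali$, discard those who are not eligible for $v$.

\textbf{Step 1.} Go down the merit list. Pick an individual whenever adding her raises the value of $n^v$ on the set picked so far.

\textbf{Step 2.} Pick the highest scorers among the rest, until $q^v$ individuals have been picked in total or nobody remains.
\end{quote}

\begin{definition}
A function $G$ with $G(Z)\subseteq Z$ for all $Z\subseteq\cali$ is \textbf{substitutable} if $G(Z')\cap Z\subseteq G(Z)$ whenever $Z\subseteq Z'$. It is \textbf{size monotone} if $|G(Z)|\leq|G(Z')|$ whenever $Z\subseteq Z'$. It is \textbf{regular} if it has both properties. A choice rule is substitutable if its aggregate choice rule is.
\end{definition}

The next lemma is due to \citet{SY22a,SY22b}. We include a proof for completeness.

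\begin{lemma}\label{lem:H}
Each $H^v$ is regular. If $K\subseteq Z$ consists of at most $q^v$ individuals eligible for $v$, then $K=H^v(Z)$ if and only if no member of $Z\setminus K$ has a claim against $K$ at $v$.
\end{lemma}

Given a problem and an outcome $S$, we always write
\[
N=I\setminus H^o(I),\qquad A=\bigcup_{c\in\calr^0}S^c,\qquad B=S^e.
\]

\begin{lemma}\label{lem:fixed}
An outcome $S$ is admissible if and only if
\begin{equation}\label{eq:fixed}
S^o=H^o(I),\qquad S^c=H^c(N\setminus B)\ \text{ for all }c\in\calr^0,\qquad B=H^e(N\setminus A).
\end{equation}
\end{lemma}

The \textbf{current} choice rule $C_\cur$ and the \textbf{EWS-last} choice rule $C_\last$ both award the open positions to $H^o(I)$, and the positions of each $c\in\calr^0$ to $H^c(N)$. Let $A_\cur=\bigcup_{c\in\calr^0}H^c(N)$. The two rules award the EWS positions to
\[
B_\cur=H^e(N\cap\calf)\qquad\text{and}\qquad B_\last=H^e(N\setminus A_\cur),
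\]
respectively. The rule $C_\cur$ is the one that the four axioms single out under current legislation \citep{SY22a}. Without HR protections, $C_\cur$ and $C_\last$ are the Over-and-Above and EWS-last Over-and-Above rules of \citet{SU24}.

\begin{proposition}\label{prop:last}
The choice rule $C_\last$ is admissible. The aggregate choice rules $\h C_\cur$ and $\h C_\last$ are regular.
\end{proposition}

\section{Guarantees for the EWS-last Policy and Their Sharpness}\label{sec:main}

The set of individuals \textbf{displaced} by an outcome $S$ is
\[
D(S)=\h C_\cur(I)\setminus\h S.
\]
Let $D_\last=D(C_\last(I))$. We say that $S$ \textbf{spares} the members of $D_\last\setminus D(S)$. Let
\[
d=\min\{|D(S)|: S\text{ is admissible}\}\qquad\text{and}\qquad w=q^e-|B_\cur|.
\]
Thus $d$ is the least possible displacement, and $w$ is the number of EWS positions left vacant by the current system. The over-demand condition $|I\cap\calj\cap\calf|\geq q^o+q^e$ of \citet[Theorem 2]{SU24} implies $w=0$.

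\subsection{The Case for EWS-last under Horizontal Reservations}\label{sec:HR}

Our bound involves two further quantities. The first depends only on the EWS positions. For $t\in\calt\cup\{0\}$, call the corresponding $q^e_t$ positions \textbf{block} $t$. For $T\subseteq\calt\cup\{0\}$, let $q^e(T)=\sum_{t\in T}q^e_t$.

\begin{definition}
The \textbf{split number} of the EWS positions is
\[
\pi=\max_{T\subseteq\calt\cup\{0\}}\ \min\big\{q^e(T),\ q^e-q^e(T)\big\}.
\]
\end{definition}

The split number is at most $q^e/2$, and at most the number of HR-protected EWS positions. It is zero exactly when at most one block is non-empty.

The second quantity measures how far an outcome changes the traits of those who hold caste-based positions.

\begin{definition}
The \textbf{composition shift} of an outcome $S$ is
\[
\delta(S)=\sum_{\theta\subseteq\calt}\max\Big\{0,\ \big|\{i\in A:\tau_i=\theta\}\big|-\big|\{i\in A_\cur:\tau_i=\theta\}\big|\Big\}.
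\]
\end{definition}

\begin{theorem}\label{thm:main}
For every problem and every admissible outcome $S$, we have $D(S)\subseteq\calj\cap\calf$ and
\[
\big|D_\last\setminus D(S)\big|\ \leq\ \min\big\{\pi,\ \delta(S),\ |D(S)|+w\big\}.
\]
\end{theorem}

The idea behind the first bound is as follows. For each individual it spares, $S$ must turn away someone to whom EWS-last gives an EWS position. A spared individual and a turned-away individual cannot occupy the same block in the two outcomes, because each would then have priority over the other for that block. The two groups must therefore fit into complementary collections of blocks.

The second bound explains Example \ref{ex:intro}. There $f$ is spared because the SC position passes from a woman to a man. Some change of this kind is necessary, and each unit of change spares at most one individual.

\begin{corollary}\label{cor:main}
The following hold in every problem.
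\begin{enumerate}
\item If $\pi=0$, then $D_\last\subseteq D(S)$ for every admissible $S$.
\item Among admissible outcomes, $C_\last(I)$ minimizes the number of current recipients who do not keep a position in their current category.
\item If $w=0$, then $|D_\last|\leq d+\min\{d,\pi\}\leq 2d$.
\end{enumerate}
\end{corollary}

Theorem 1 of \citet{SU24} is the case $\calt=\emptyset$ of Theorem \ref{thm:main}. By part (1) of the corollary, its conclusion is unaffected by HR protections in the open and caste-based categories.

\begin{remark}
The proof of Theorem \ref{thm:main} uses no property of the rules $H^v$, $v\neq e$, other than regularity and their eligibility restrictions. If admissibility is defined by \eqref{eq:fixed}, the theorem therefore holds with any regular rules in these categories, including rules based on different merit lists.
\end{remark}

The next result shows that $\pi$ is the exact worst case for every composition of the EWS positions.

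\begin{theorem}\label{thm:sharp}
Fix any EWS block sizes with $\pi\geq1$.
\begin{enumerate}
\item For each $k\in\{1,\dots,\pi\}$, there is a problem with these block sizes in which $w=0$, $d=k$, $|D_\last|=2k$, and an admissible outcome spares $k$ individuals.
\item There is a problem with these block sizes in which no admissible $S$ satisfies $D(S)\subseteq D(S')$ for all admissible $S'$.
\end{enumerate}
These problems have one caste-based category, no HR protections outside EWS, and at most one trait per individual.
\end{theorem}

Thus a least displaced set exists in all problems with given block sizes if and only if $\pi=0$. In that case EWS-last attains it.

\subsection{The Case for EWS-last among Substitutable Rules}\label{sec:subs}

One could respond to Example \ref{ex:intro} by choosing, for each set of applicants, an outcome that displaces exactly $d$ individuals. Such a rule cannot always be substitutable. Neither can any rule whose factor is below two.

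\begin{theorem}\label{thm:subs}
Let $k\geq1$, and fix any EWS block sizes with at least $2k$ non-empty blocks. There are $k$ caste-based categories, quotas for the categories other than EWS, and a population $\cali$ with the following property. Every substitutable admissible choice rule displaces at least $2k$ individuals at some $I\subseteq\cali$ for which $w=0$ and $d=k$.
\end{theorem}

The case $k=1$ applies whenever $\pi>0$. Together with Proposition \ref{prop:last} and Corollary \ref{cor:main}, it shows that EWS-last has the best worst-case factor among substitutable admissible rules, over the problems with $w=0$ and any given block sizes. That factor is one if $\pi=0$, and two otherwise.

If substitutability is given up, a computational obstacle remains, although only when the policy has many traits or categories.

\begin{theorem}\label{thm:comp}
\begin{enumerate}
\item If $|\calv|$ and $|\calt|$ are fixed, an admissible outcome with $|D(S)|=d$ can be found in polynomial time.
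\item Let $\alpha\geq1$, and let $|\calv|$ and $|\calt|$ be unrestricted. Suppose a polynomial-time algorithm finds an admissible outcome with $|D(S)|\leq\alpha d$ in every problem with $w=0$. Then minimum vertex cover has a polynomial-time $\alpha$-approximation algorithm.
\end{enumerate}
\end{theorem}

Under the Unique Games Conjecture, approximating vertex cover within any constant $\alpha<2$ is NP-hard \citep{KR08}. A recent preprint states the same hardness without the conjecture \citep{OAI26}. Our reduction relies on neither result.

\subsection{The Case for EWS-last with Multiple Institutions}\label{sec:multi}

Now let $\call$ be a finite set of institutions. Each has its own vertical quotas, HR protections and merit scores. Each individual $i$ has a strict preference $\succ_i$ over $\call\cup\{\emptyset\}$, where $\emptyset$ means being unassigned.

An \textbf{assignment} $\nu$ gives each individual at most one position, in a specified category of an institution that she prefers to $\emptyset$. Write $\nu(i)$ for her institution (or $\emptyset$), $\nu_\ell$ for the set of individuals assigned to $\ell$, and $\h\nu$ for the set of all assigned individuals. The applicants of $\ell$ at $\nu$ are
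\[
I_\ell(\nu)=\{i\in\cali:\ \ell\succeq_i\nu(i)\}.
\]

\begin{definition}
An assignment $\nu$ is \textbf{admissible} if the awards of each institution $\ell$ form an admissible outcome for $I_\ell(\nu)$. It is a \textbf{current} (respectively, \textbf{EWS-last}) assignment if the awards of each $\ell$ are the outcome of its current (respectively, EWS-last) choice rule for $I_\ell(\nu)$.
\end{definition}

Since the aggregate rules are regular, deferred acceptance with the corresponding rules produces a current or an EWS-last assignment \citep{GS62,HM05}. Let $m(\nu)$ be the number of EWS positions that $\nu$ awards to members of $\calm$.

\begin{theorem}\label{thm:multi}
Let $\mu_\cur$ be a current assignment, $\mu_\last$ an EWS-last assignment, and $\nu$ an admissible assignment. Then
\[
|\h\nu\setminus\h\mu_\last|\leq m(\nu)\qquad\text{and}\qquad|\h\mu_\cur\setminus\h\mu_\last|\leq2m(\nu).
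\]
If $\mu_\cur$ fills all EWS positions, then $|\h\mu_\cur\setminus\h\mu_\last|$ is at most twice the number of individuals who hold an EWS position under $\mu_\cur$ and hold none under $\nu$. All three bounds are attained, with $m(\nu)=1$, in a market with two institutions, common merit scores and no HR protections.
\end{theorem}

The last benchmark counts an individual who leaves the EWS category even if she obtains an open position elsewhere. With one institution this never happens, and the benchmark equals $|D(S)|$. With several institutions it cannot be replaced by $|\h\mu_\cur\setminus\h\nu|$, as Remark \ref{rem:benchmark} in the Appendix shows.

\subsection{Related Literature}

The closest result is Theorem 1 of \citet{SU24}, from which we take the question and the measure of interference. The EWS-last policy is theirs. An earlier version of their paper \citep{SU22} allows HR protections and formulates minimality differently. It identifies the individuals newly selected by EWS-last with a maximal set of individuals who suffer from a violation of the Equality Code. That is a comparison between EWS-last and the current rule. We are not aware of an earlier bound on displacement relative to all admissible outcomes, with either HR protections or multiple institutions.

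The model of HR protections, the axioms and the rule $H^v$ are from \citet{SY22a}. Their extension to multiple institutions is from \citet{SY22b}. \citet{AT26} study hierarchical reservations in India, and \citet{DIY26} study overlapping reserves without a common priority. Our use of one priority order per block follows the slot-specific priorities of \citet{KS16}.

That a category gains from being processed later is a theme of \citet{DKPS18} and \citet{PSUY24}. \citet{NY26} show that such comparisons can be reversed by further criteria or by rejection chains. Comparing processing orders is not enough for our question: no order of the categories produces the alternative in Example \ref{ex:intro}.

\citet{BEK22} study optimization over allocations that respect priorities and quotas, and \citet{BCKLN20} study stable matchings that are close to a previous one. Our factor of two has a counterpart in the sizes of stable matchings with ties \citep{MIIMM02}. The proof of Theorem \ref{thm:multi} adds error terms to the counting argument behind the rural hospitals theorem \citep{Alkan02,Fleiner03,HM05}. The proof of Theorem \ref{thm:comp} uses the reduction of \citet{NT75}.

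\section{Critical Analysis of the Minimal Interference Argument}\label{sec:critical}

The Majority Opinion in \textit{Janhit Abhiyan (2022)} stresses that a court should interfere as little as possible with a constitutional amendment. \citet{SU24} base their case for EWS-last on this principle. At a single institution, the principle has three natural readings. EWS-last satisfies all three when $\pi=0$, but they come apart otherwise.

On the first reading, nobody should be displaced who could have been kept. By Theorem \ref{thm:sharp}, no admissible rule can promise this when $\pi>0$. On the second, as few existing awards as possible should be revised. EWS-last always achieves this. On the third, as few individuals as possible should lose their positions. EWS-last misses this minimum by at most $\pi$. When $w=0$, it misses it by at most a factor of two, and no substitutable admissible rule offers a better factor. In particular, if $w=0$ and some admissible outcome keeps every current recipient, then EWS-last reproduces the current outcome.

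The strength of the bound $\pi$ depends on the policy. If 4 of 100 EWS positions are protected for persons with disabilities, no admissible outcome spares more than 4 individuals. If another 30 are protected for women, the bound is 34. These are worst cases, and we make no claim about the gap in field data. Our results also do not cover the convention under which one recipient counts toward several guarantees at once.

\section{Epilogue: Minimal Interference and Informed Neutrality}\label{sec:epilogue}

With HR protections, minimal interference can involve a choice between groups. Remove $z$ from Example \ref{ex:intro}. EWS-last then displaces the man $f$, the alternative displaces the woman $g$, and no admissible outcome keeps both. A designer who aims at the informed neutrality advocated by \citet{SU24} should disclose this choice. Theorem \ref{thm:main} says how many individuals can be spared by making it differently.

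One question is left open. For large $k$, Theorem \ref{thm:subs} uses many traits and categories. We do not know whether, with a single trait, a substitutable admissible rule can attain a factor below two in problems with $w=0$ and large $d$.

\newpage
\appendix
\begin{center}{\large\textbf{Appendices}}\end{center}

\section{Technical Preliminaries for the Proofs}

Lemmas \ref{lem:seat} and \ref{lem:replace} below use Lemma \ref{lem:H}. Its proof, in Appendix \ref{app:proofs}, uses no other result of the paper.

\subsection{Regular Rules}

For a function $G$ with $G(Z)\subseteq Z$, let $R_G(Z)=Z\setminus G(Z)$. By definition, $G$ is regular if and only if, for all $Z\subseteq Z'$,
\begin{equation}\label{eq:regular}
R_G(Z)\subseteq R_G(Z')\qquad\text{and}\qquad|R_G(Z')|-|R_G(Z)|\leq|Z'|-|Z|.
\end{equation}
The following facts are standard.

\begin{lemma}\label{lem:regular}
Let $G$ and $G'$ be regular.
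\begin{enumerate}
\item If $G(Z)\subseteq Z'\subseteq Z$, then $G(Z')=G(Z)$.
\item For all $Z$ and $y$, we have $|G(Z)\setminus G(Z+y)|\leq1$.
\item The function $Z\mapsto G(Z)\cup G'(Z\setminus G(Z))$ is regular.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), we have $G(Z)\subseteq G(Z')$ and $|G(Z')|\leq|G(Z)|$. For (2), we have $G(Z+y)\subseteq G(Z)+y$ and $|G(Z+y)|\geq|G(Z)|$. For (3), the rejected set is $R_{G'}(R_G(Z))$, and \eqref{eq:regular} is preserved under composition.
\end{proof}

\begin{lemma}\label{lem:rural}
Let $(G_\ell)_{\ell\in\call}$ be regular. Let $\mu$ be an assignment with $\mu_\ell=G_\ell(I_\ell(\mu))$ for all $\ell$. Let $\nu$ be any assignment, and put $W_\ell=G_\ell(I_\ell(\nu))$. Then
\[
|\h\mu\setminus\h\nu|\leq\sum_{\ell}|W_\ell\setminus\nu_\ell|\qquad\text{and}\qquad|\h\nu\setminus\h\mu|\leq\sum_{\ell}|\nu_\ell\setminus W_\ell|.
\]
\end{lemma}

\begin{proof}
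Let $Q_\ell=G_\ell\big(I_\ell(\mu)\cup I_\ell(\nu)\big)$, and consider $i\in Q_\ell$ with $i\notin W_\ell\setminus\nu_\ell$. She weakly prefers $\ell$ to the worse of $\mu(i)$ and $\nu(i)$. If $\nu(i)\succeq_i\mu(i)$, then $i\in I_\ell(\mu)$, and substitutability gives $i\in\mu_\ell$. Otherwise $i\in I_\ell(\nu)$, and substitutability gives $i\in W_\ell$, so that $i\in\nu_\ell$.

In both cases $\ell$ is the worse of $\mu(i)$ and $\nu(i)$. Hence $\ell$ is determined by $i$. Moreover $\ell\succ_i\emptyset$, so $i\in\h\mu\cap\h\nu$. It follows that
\[
\sum_\ell|Q_\ell|\leq|\h\mu\cap\h\nu|+\sum_\ell|W_\ell\setminus\nu_\ell|.
\]
By size monotonicity, $|Q_\ell|\geq|\mu_\ell|$, which gives the first inequality. Likewise $|Q_\ell|\geq|W_\ell|$, which gives
\[
|\h\mu\cap\h\nu|\geq\sum_\ell|W_\ell\cap\nu_\ell|=|\h\nu|-\sum_\ell|\nu_\ell\setminus W_\ell|.
\]
This is the second inequality.
\end{proof}

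\subsection{Two Properties of the Meritorious Horizontal Choice Rule}

For $t\in\calt$, let $\rhd_t$ be the linear order on $\cali$ that ranks individuals with trait $t$ above those without it, and otherwise follows merit. Let $\rhd_0$ be the merit order.

\begin{lemma}\label{lem:seat}
Let $K=H^e(Z)$, and suppose that $U=(Z\cap\calj)\setminus K$ is non-empty. The members of $K$ can be seated in the EWS positions, one per position, so that $i\rhd_t u$ whenever $i$ is seated in block $t$ and $u\in U$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:H}, no member of $U$ has a claim against $K$. In particular, $|K|=q^e$. Take a maximum matching of $K$ to the HR-protected positions, and seat the matched individuals accordingly. Seat the others arbitrarily in the remaining positions. Let $i$ be seated in block $t$, and let $u\in U$.

Suppose $i$ is matched, so that she has trait $t$. If $u$ lacks trait $t$, then $i\rhd_t u$. If $u$ has it, she can replace $i$ in the matching, so $n^e(K-i+u)\geq n^e(K)$. As $u$ has no claim, $\sigma_i>\sigma_u$, and again $i\rhd_t u$.

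Suppose $i$ is not matched. Then $n^e(K-i+u)\geq n^e(K)$, so $\sigma_i>\sigma_u$. This suffices if $t=0$. If $t\neq0$, the matching does not use the position of $i$. So $u$ lacks trait $t$, since otherwise $n^e(K+u)>n^e(K)$. Hence $i\rhd_t u$.
\end{proof}

\begin{lemma}\label{lem:replace}
If $x\in H^e(Z)$, $y\notin Z$ and $\tau_x=\tau_y$, then $H^e(Z)-x\subseteq H^e(Z-x+y)$.
\end{lemma}

\begin{proof}
Let $K=H^e(Z)$, $Z'=Z-x+y$ and $K'=H^e(Z')$. If $y\notin K'$, then Lemma \ref{lem:regular}(1) and substitutability give $K'=H^e(Z-x)\supseteq K-x$. So assume $y\in K'$. In particular, $y$ is eligible for $e$.

Suppose $\sigma_y>\sigma_x$. The members of $Z'$ outside $K-x+y$ are those of $Z\setminus K$. Exchanging $x$ and $y$ changes no value of $n^e$, and anyone who outscores $y$ also outscores $x$. So a claim of one of these individuals against $K-x+y$ would also be a claim against $K$. By Lemma \ref{lem:H} there is none, and $K'=K-x+y$.

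If $\sigma_y<\sigma_x$, the same argument with the roles reversed gives $K=K'-y+x$. In both cases $K-x\subseteq K'$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proofs of Preliminary Results in Section \ref{sec:model}}

\begin{proof}[Proof of Lemma \ref{lem:H}]
Drop the superscript $v$. Ineligible individuals are never picked and have no claims, so we may ignore them. Write $Z_{>u}$ and $Z_{<u}$ for the members of $Z$ who score above and below $u$.

Step 1 is the greedy algorithm of a matroid. It picks $n(Z')$ members from each top segment $Z'$ of $Z$. Step 2 then has $q-n(Z)$ positions to fill. Therefore $u\in Z$ is rejected if and only if
\begin{equation}\label{eq:reject}
n(Z_{>u}+u)=n(Z_{>u})\qquad\text{and}\qquad|Z_{>u}|-n(Z_{>u})\geq q-n(Z).
\end{equation}
Both conditions persist when $Z$ grows. The first does so by submodularity of $n$, and the second because $n(\cdot)$ and $|\cdot|-n(\cdot)$ are non-decreasing. So $H$ is substitutable. It is size monotone because $|H(Z)|=\min\{q,|Z|\}$.

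Let $K=H(Z)$ and $u\in Z\setminus K$. Then $|K|=q$ and $n(K)=n(Z)$, which rules out claims (a) and (b). All members of $K_{<u}$ were picked in Step 1, so $|K_{<u}|=n(Z)-n(Z_{>u}+u)$. For $i\in K_{<u}$ we obtain
\[
n(K-i+u)\leq n(Z_{>u}+u)+|K_{<u}|-1=n(K)-1,
\]
which rules out claim (c).

Conversely, suppose no member of $Z\setminus K$ has a claim against $K$. If $K=Z$, then $|Z|\leq q$ and $H(Z)=K$. Otherwise take any $u\in Z\setminus K$. We have $|K|=q$ and $n(K+u)=n(K)$. Each $i\in K_{<u}$ satisfies $n(K+u-i)<n(K+u)$, and so lies in every basis of $K+u$. Hence
\[
n(K_{>u}+u)=n(K)-|K_{<u}|\leq n(K_{>u}),
\]
and the inequality is an equality by monotonicity. It follows that $|K_{>u}|-n(K_{>u})=q-n(K+u)$. So \eqref{eq:reject} holds for the set $K+u$, and by substitutability $u\notin H(Z)$. Thus $H(Z)\subseteq K$. Both sets have $q$ members, so they are equal.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
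At category $o$, admissibility requires that no member of $I\setminus S^o$ has a claim. By Lemma \ref{lem:H}, this is equivalent to $S^o=H^o(I)$. Given this equality, $N\setminus A$ consists of $B$ and the unselected applicants. Likewise, the members of $c\in\calr^0$ in $N\setminus B$ are those of $S^c$ and the unselected applicants who belong to $c$. Apply Lemma \ref{lem:H} to $e$ and to each $c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:last}]
Since $B_\last$ is disjoint from $A_\cur$, Lemma \ref{lem:regular}(1) gives $H^c(N\setminus B_\last)=H^c(N)$ for each $c\in\calr^0$. So $C_\last(I)$ satisfies \eqref{eq:fixed}.

The caste-based categories are disjoint. Hence $\h C_\last$ is obtained by applying $H^o$, then each $H^c$, and then $H^e$ to the applicants not yet selected. For $\h C_\cur$, the last function is replaced by $Z\mapsto H^e(Z\cap\calf)$, which is also regular. Now apply Lemma \ref{lem:regular}(3) repeatedly.
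\end{proof}

\subsection{Proofs of Results in Sections \ref{sec:HR} and \ref{sec:subs}}

For an admissible outcome $S$, put
\[
X=A_\cur\setminus A,\qquad Y=A\setminus A_\cur,\qquad m(S)=|B\cap\calm|.
\]

\begin{lemma}\label{lem:compare}
For every admissible outcome $S$:
\begin{enumerate}
\item $X\subseteq B$, \ $|Y|\leq|X|\leq m(S)$, \ and \ $D(S)=B_\cur\setminus B$;
\item $|D(S)|\leq m(S)\leq|D(S)|+w$;
\item $|\h S\setminus\h C_\last(I)|\leq m(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For each $c\in\calr^0$, compare $S^c=H^c(N\setminus B)$ with $H^c(N)$. Substitutability gives $A_\cur\setminus B\subseteq A$, so $X\subseteq B\cap\calm$. Size monotonicity gives $|A|\leq|A_\cur|$, so $|Y|\leq|X|$. All members of $H^o(I)\cup A_\cur$ are thus selected by $S$. A member of $B_\cur\subseteq N\cap\calf$ is selected by $S$ exactly when she is in $B$.

(2) Compare $B_\cur=H^e(N\cap\calf)$ with $B=H^e(N\setminus A)$, noting that $N\cap\calf\subseteq N\setminus A$. Regularity gives $B\cap\calf\subseteq B_\cur$ and $|B_\cur|\leq|B|$. Therefore $|D(S)|=|B_\cur|-|B\cap\calf|$, and
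\[
m(S)-|D(S)|=|B|-|B_\cur|\in[0,w].
\]

(3) Let $R=R_{H^e}$ and $Z=N\setminus(A\cup A_\cur)$. The applicants rejected by $S$ are $R(N\setminus A)$, and this set contains $R(Z)$. The applicants rejected by $C_\last$ are $R(Z\cup Y)$. Hence $\h S\setminus\h C_\last(I)\subseteq R(Z\cup Y)\setminus R(Z)$. By \eqref{eq:regular}, this set has at most $|Y|\leq m(S)$ members.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:compare}(1), $D(S)\subseteq B_\cur\subseteq\calj\cap\calf$, and the set of spared individuals is
\[
P=D_\last\setminus D(S)=(B_\cur\cap B)\setminus B_\last.
\]
We may assume $P\neq\emptyset$.\smallskip

\textit{The bound $\pi$.} The members of $P$ lie in $(N\setminus A_\cur)\cap\calj$ but not in $B_\last=H^e(N\setminus A_\cur)$. So $|B_\last|=q^e\geq|B|$. Together with $|A_\cur|\geq|A|$, this gives $|\h C_\last(I)|\geq|\h S|$. Let $L=\h C_\last(I)\setminus\h S$. Then
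\[
|L|\geq|\h S\setminus\h C_\last(I)|\geq|P|.
\]
Since $H^o(I)\cup A_\cur\subseteq\h S$, we have $L\subseteq B_\last$. Thus the members of $L$ lie in $(N\setminus A)\cap\calj$ but not in $B=H^e(N\setminus A)$.

Use Lemma \ref{lem:seat} to seat $B$, and separately to seat $B_\last$. Let $T$ be the set of blocks that contain a member of $P$ in the seating of $B$. Then $|P|\leq q^e(T)$.

Suppose some $u\in L$ occupies a block $t\in T$ in the seating of $B_\last$. Let $p\in P$ occupy block $t$ in the seating of $B$. The seating of $B$ gives $p\rhd_t u$, and the seating of $B_\last$ gives $u\rhd_t p$, a contradiction. So $L$ is seated outside $T$, and $|P|\leq|L|\leq q^e-q^e(T)$. Hence $|P|\leq\pi$.\smallskip

\textit{The bound $\delta(S)$.} Form as many disjoint pairs $(x,y)\in X\times Y$ with $\tau_x=\tau_y$ as possible. Exactly $\delta(S)$ members of $Y$ remain unpaired. We transform the pool $N\setminus A$ into $N\setminus A_\cur$ by deleting $X$ and adding $Y$, and follow the choice of $H^e$. Initially it chooses $B$, which contains $X$.

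First, replace each paired $x$ by her partner, one at a time. By Lemma \ref{lem:replace} and induction, every member of $B$ who is still in the pool remains chosen. Next, delete the unpaired members of $X$. By substitutability, all of $B\setminus X$ remains chosen. Finally, add the unpaired members of $Y$, one at a time. By Lemma \ref{lem:regular}(2), each addition removes at most one individual from the chosen set.

The final choice is $B_\last$, so $|(B\setminus X)\setminus B_\last|\leq\delta(S)$. Since $P\subseteq\calf$ and $X\subseteq\calm$, we have $P\subseteq(B\setminus X)\setminus B_\last$. Hence $|P|\leq\delta(S)$.\smallskip

\textit{The bound $|D(S)|+w$.} By Lemma \ref{lem:compare},
\begin{equation}\label{eq:chain}
|P|\leq\delta(S)\leq|Y|\leq|X|\leq m(S)\leq|D(S)|+w.
\end{equation}
This completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Part (1) is immediate. For the other parts, use $|D_\last|\leq|D(S)|+|P|$. The current recipients who do not keep a position in their category under $S$ are those of the disjoint sets $D(S)$ and $X$. Under EWS-last they are those of $D_\last$. Since $|P|\leq|X|$ by \eqref{eq:chain}, part (2) follows. For part (3), apply Theorem \ref{thm:main} to an admissible $S$ with $|D(S)|=d$.
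\end{proof}

Theorems \ref{thm:sharp} and \ref{thm:subs} use a common construction.\smallskip

\noindent\textbf{The construction.} Fix the EWS block sizes. There are no open positions and no HR protections outside EWS. Everyone is in $\calj$ and has at most one trait. An individual's \textit{label} is her trait, or $0$ if she has none.

Mark $2k$ distinct EWS positions, lying in blocks $s_1,\dots,s_k$ and $t_1,\dots,t_k$, such that
\begin{equation}\label{eq:marks}
\{t_1,\dots,t_k\}\cap\{0,s_1,\dots,s_k\}=\emptyset.
\end{equation}
For each EWS position, create one forward-class individual whose label is the block of that position. Those created for the marked positions are $f_j$, with label $s_j$, and $g_j$, with label $t_j$. Call the others \textit{fillers}. For each $j\leq k$, create four members of $\calm$: $x_j$ and $z_j$ with label $t_j$, and $y_j$ and $y'_j$ with label $s_j$.

The merit list has three tiers. The top tier has the fillers, followed by the $x_j$. The middle tier has all other individuals with label $0$. The bottom tier has everyone else. Within each of the last two tiers, the $y_j$ come first, then the $y'_j$, then the $z_j$, and then the forward-class individuals.

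The construction has the following property.
\begin{itemize}
\item[$(*)$] If $Z\supseteq\calf$, then $H^e(Z)$ consists of the $q^e_t$ highest scorers of label $t$ in $Z$, for each $t\in\calt\cup\{0\}$.
\end{itemize}
Indeed, $Z$ has at least $q^e_t$ members of each label $t$, and Step 1 picks the top $q^e_t$ of them for each $t\neq0$. At most $q^e_t$ individuals of label $t$ lie in the top tier. So everyone with a trait who remains after Step 1 lies in the bottom tier, below all individuals of label $0$. Step 2 therefore picks the top $q^e_0$ individuals of label $0$.

Let $I_0=\calf\cup\{x_j,y_j:j\leq k\}$. For every $I\supseteq I_0$, we have $B_\cur=\calf$ and $w=0$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $T$ attain the maximum in the definition of $\pi$. Passing to the complement if necessary, assume $0\in T$. For $k\leq\pi$, take the first $k$ marked positions from blocks in $T$ and the other $k$ from blocks outside $T$. Then \eqref{eq:marks} holds. Put all members of $\calm$ in one caste-based category with $k$ positions.

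(1) Let $I=I_0\cup\{z_1,\dots,z_k\}$. Then $A_\cur=\{x_1,\dots,x_k\}$. By $(*)$, $B_\last$ consists of the fillers, the $y_j$ and the $z_j$. So EWS-last displaces all $2k$ individuals $f_j$ and $g_j$.

Now let $A=\{y_1,\dots,y_k\}$, and let $B$ consist of the fillers, the $x_j$ and the $f_j$. By $(*)$, $B=H^e(N\setminus A)$. The members of $\calm$ in $N\setminus B$ are the $y_j$ and the $z_j$, and all of the former outscore all of the latter. So \eqref{eq:fixed} holds. This admissible outcome displaces only the $g_j$ and spares the $f_j$. Thus $d\leq k$, and Corollary \ref{cor:main}(3) gives $d\geq k$.

(2) Let $k=1$ and $I=I_0$. By $(*)$, EWS-last displaces only $f_1$. The outcome $(A,B)$ above is still admissible, and displaces only $g_1$. A displaced set contained in both $\{f_1\}$ and $\{g_1\}$ would be empty. This is impossible, since $1=|D_\last|\leq2d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:subs}]
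Mark positions in $2k$ distinct blocks, with $s_1=0$ if block $0$ is among them. Then \eqref{eq:marks} holds. For each $j$, let $x_j,y_j,y'_j,z_j$ form a caste-based category with one position.

Consider any $I\supseteq I_0$ and any admissible outcome. By $(*)$, $f_j$ is selected only if neither $y_j$ nor $y'_j$ is in $N\setminus A$. Likewise, $g_j$ is selected only if neither $x_j$ nor $z_j$ is in $N\setminus A$. At most one of these four individuals is in $A$. Consequently:
\begin{itemize}
\item if $f_j$ is selected, then $y_j\in A$ and $y'_j\notin I$;
\item if $g_j$ is selected, then $x_j\in A$ and $z_j\notin I$.
\end{itemize}
In particular, at least one of $f_j$ and $g_j$ is displaced, so $d\geq k$.

Let $C$ be substitutable and admissible. Build $I$ from $I_0$ by adding, for each $j$, the individual $z_j$ if $f_j\notin\h C(I_0)$, and $y'_j$ otherwise. In the first case, $C$ rejects $f_j$ from $I$ by substitutability, and rejects $g_j$ because $z_j\in I$. In the second case $g_j\notin\h C(I_0)$. Then $C$ rejects $g_j$ from $I$ by substitutability, and rejects $f_j$ because $y'_j\in I$. So $C(I)$ displaces at least $2k$ individuals.

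It remains to show that $d\leq k$ for this $I$. Put the fillers in $B$. If $z_j$ was added, put $y_j$ in $A$ and $x_j,f_j$ in $B$. If $y'_j$ was added, put $x_j$ in $A$ and $y_j,g_j$ in $B$. By $(*)$, and since $\sigma_{y_j}>\sigma_{z_j}$ and $\sigma_{x_j}>\sigma_{y'_j}$, this outcome satisfies \eqref{eq:fixed}. It displaces $k$ individuals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
(1) The open positions go to $H^o(I)$. Group the members of $N$ into classes by caste-based membership, membership in $\calj$, and trait set. The number of classes is bounded. In an admissible outcome, the unselected members of a class are its lowest scorers, since otherwise one of them has a claim of type (c). So there are polynomially many candidates for the set $U$ of unselected applicants, and $U$ determines the displaced set.

There are also polynomially many tables that specify, within the quotas, how many individuals of each trait set each category $v\neq o$ admits. Fix $U$ and a table. Whether a member of $U$ has a claim of type (a) or (b) is determined by the table. If one does, discard this candidate. Whether placing $i$ in $v$ gives some $u\in U$ a claim of type (c) through $i$ is determined by $i$, $u$, $v$ and the table. Forbid these placements, and those that violate eligibility. What remains is a bipartite matching problem: assign $N\setminus U$ to the cells of the table, filling each exactly. Among the feasible candidates, take one with the smallest displaced set.\smallskip

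(2) First consider a graph $\Gamma$ with vertex set $\Omega$ such that
\begin{equation}\label{eq:hall}
\text{every independent set $W$ has at least $|W|$ neighbors.}
\end{equation}
Let $\calt=\Omega$. EWS has one HR-protected position for each trait, and no other positions. There are no open positions. For each $a\in\Omega$, there is a caste-based category with one position, no HR protections, and two members $x_a$ and $y_a$. There is also a forward-class individual $f_a$. The traits of $x_a$ are the neighbors of $a$, while $y_a$ and $f_a$ have the single trait $a$. Everyone applies and is in $\calj$. The $x_a$ score highest, then the $y_a$, and then the $f_a$.

Here $B_\cur=\calf$ and $w=0$. So $|D(S)|=m(S)$ for every admissible $S$, by Lemma \ref{lem:compare}(2). Since $\calf\subseteq N\setminus A$, Step 1 of $H^e$ fills all EWS positions. It considers the members of $\calm$ first, and therefore
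\begin{equation}\label{eq:rank}
|D(S)|=n^e(\calm\setminus A).
\end{equation}

\textit{From an outcome to a cover.} Let $S$ be admissible and $\Phi=\{a:y_a\in A\}$. Let $\Phi'$ be the set of endpoints of a maximal matching in the subgraph induced by $\Phi$. Then $K=(\Omega\setminus\Phi)\cup\Phi'$ is a vertex cover. For $a\notin\Phi$, the individual $y_a$ is not in $A$ and can fill position $a$. For $a\in\Phi'$, the individual $x_a$ is not in $A$ and can fill the position of the vertex matched to $a$. These positions are distinct. By \eqref{eq:rank}, $|K|\leq|D(S)|$.

\textit{From a cover to an outcome.} Let $K$ be a vertex cover and $W=\Omega\setminus K$. Put
\[
A=\{y_a:a\in W\}\cup\{x_a:a\in K\},\qquad B=H^e(N\setminus A).
\]
Every subset of $W$ is independent. By \eqref{eq:hall} and Hall's theorem, the individuals $x_a$ with $a\in W$ can fill distinct HR-protected positions. They are the highest scorers in $N\setminus A$, so all of them are in $B$. Hence each caste-based position is held by the best member of its category outside $B$, and the outcome is admissible. All traits of the members of $\calm\setminus A$ lie in $K$. By \eqref{eq:rank}, $|D(S)|\leq|K|$.

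Thus $d$ is the size of a minimum vertex cover of $\Gamma$, and the assumed algorithm yields an $\alpha$-approximation on graphs that satisfy \eqref{eq:hall}.

Now take an arbitrary graph. Consider the linear program that minimizes $\sum_a\xi_a$ subject to $\xi\geq0$ and $\xi_a+\xi_b\geq1$ for each edge $ab$. \citet{NT75} show that an optimal solution with values in $\{0,\frac12,1\}$ can be found in polynomial time, and that some minimum vertex cover contains all vertices of value $1$. Let $\Omega_0,\Omega_{1/2},\Omega_1$ be the level sets of this solution, and let $\Gamma$ be the subgraph induced by $\Omega_{1/2}$. All neighbors of $\Omega_0$ lie in $\Omega_1$.

The graph $\Gamma$ satisfies \eqref{eq:hall}. Otherwise, lowering a violating set $W$ to $0$ and raising its neighbors in $\Gamma$ to $1$ would give a cheaper feasible solution. A minimum cover of the whole graph has at least $|\Omega_1|$ more vertices than a minimum cover of $\Gamma$. So the union of $\Omega_1$ and an $\alpha$-approximate cover of $\Gamma$ is an $\alpha$-approximate cover of the whole graph.
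\end{proof}

\subsection{Proofs of Results in Section \ref{sec:multi}}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
Let $m_\ell$ be the number of EWS positions of $\ell$ that $\nu$ awards to members of $\calm$. Let $C_{\cur,\ell}$ and $C_{\last,\ell}$ be the two choice rules of $\ell$. Apply Lemma \ref{lem:compare}(2) and (3) to the problem of $\ell$ with applicants $I_\ell(\nu)$. This gives
\[
\big|\h C_{\cur,\ell}(I_\ell(\nu))\setminus\nu_\ell\big|\leq m_\ell\qquad\text{and}\qquad\big|\nu_\ell\setminus\h C_{\last,\ell}(I_\ell(\nu))\big|\leq m_\ell.
\]
The aggregate rules are regular by Proposition \ref{prop:last}. The first inequality of Lemma \ref{lem:rural}, with $\mu=\mu_\cur$, gives $|\h\mu_\cur\setminus\h\nu|\leq m(\nu)$. The second, with $\mu=\mu_\last$, gives $|\h\nu\setminus\h\mu_\last|\leq m(\nu)$. Therefore
\[
|\h\mu_\cur\setminus\h\mu_\last|\leq|\h\mu_\cur\setminus\h\nu|+|\h\nu\setminus\h\mu_\last|\leq2m(\nu).
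\]
Suppose $\mu_\cur$ fills all EWS positions. Their holders are all in $\calf$, while $\nu$ gives $m(\nu)$ of these positions to members of $\calm$. So at least $m(\nu)$ of the holders have no EWS position under $\nu$. This proves the third bound.

For tightness, let institutions 1 and 2 each have one SC position and one EWS position. In decreasing order of merit, the individuals are $x,r,z,p,f,g$. The first four belong to SC, and the last two to $\calf$. Everyone except $r$ is in $\calj$. Individuals $x,z,f$ accept only institution 1, and $p,g$ accept only institution 2. Individual $r$ accepts both and prefers 1. Consider the following assignments.
\begin{center}
\begin{tabular}{lcccc}
 & SC at 1 & EWS at 1 & SC at 2 & EWS at 2\\ \hline
$\mu_\cur$ & $x$ & $f$ & $r$ & $g$\\
$\mu_\last$ & $x$ & $z$ & $r$ & $p$\\
$\nu$ & $r$ & $x$ & $p$ & $g$
\end{tabular}
\end{center}
In each row, the applicants of institution 1 are $x,r,z,f$. Those of institution 2 are $r,p,g$ in the first two rows and $p,g$ in the third. The first two rows are therefore a current and an EWS-last assignment. In the third row, each institution fills its positions with its two best applicants, so $\nu$ is admissible.

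We have $m(\nu)=1$, $\h\nu\setminus\h\mu_\last=\{g\}$ and $\h\mu_\cur\setminus\h\mu_\last=\{f,g\}$. Only $f$ leaves the EWS category under $\nu$. All three bounds hold with equality.
\end{proof}

\begin{remark}\label{rem:benchmark}
In the last example, remove $p$ and $g$, replace the positions of institution 2 by a single open position, and let $f$ accept institution 2 as a second choice. The current assignment places $x,f$ at 1 and $r$ at 2. The EWS-last assignment places $x,z$ at 1 and $r$ at 2, so it displaces $f$. Giving $r$ the SC position, $x$ the EWS position and $f$ the open position is admissible, and displaces nobody. Hence no multiple of $|\h\mu_\cur\setminus\h\nu|$ bounds the displacement under EWS-last when there are several institutions.
\end{remark}

\end{document}
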